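\documentclass[10pt,twoside]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,natbib}
\newcommand{\defn}[1]{\textup{\textbf{#1}}}
\newcommand{\R}{\mathbb{R}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\begin{center}
{\Large A Short Proof of the Disjoint Path Condition for the Sensor Location Problem}

\vspace{0.2in}
Claude. Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract:} \citet{mm} show that traffic sensors can determine the flow on a two-way road network with known, positive turning ratios only if the unmonitored sources and sinks have vertex-disjoint paths to the neighbors of the sensors. They also show that this condition is sufficient on any unmonitored component that is a tree and borders a sensor. In this paper, we give a short proof of both results. For necessity, we read the paths from one nonzero term of a determinant. For sufficiency, we turn a flow that the sensors cannot see into a small vertex cut by counting the edges of a forest. The proof needs neither Menger's theorem nor an induction over subtrees, and it extends from trees to components whose only cycles are triangles.

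\section{Introduction}

A traffic sensor counts the cars at a single intersection, but its counts carry information about roads much farther away. Flow is conserved except at the sources and sinks of traffic, and the proportions in which drivers leave each intersection can be estimated in advance. The Sensor Location Problem (SLP) of \citet{bcr} asks how few sensors are needed to recover the flow on every road from this information.

\citet{mm} show that the test proposed by \citet{bcr} for checking a placement of sensors is not sufficient, and they replace it by a condition on vertex-disjoint paths. Their main result is that this condition is always necessary (their Theorem 5.2) and is sufficient on unmonitored components that are trees (their Theorem 6.1).\footnote{Theorem numbers and descriptions of proofs refer to the arXiv versions of the papers cited.} Their proof of necessity applies Menger's theorem, divides the vertices into eight classes, and counts the zero rows of a submatrix. Their proof of sufficiency applies Menger's theorem again and then computes the flow branch by branch, with one induction for trees having no sources or sinks and a second on the number of sources and sinks. We replace these arguments by a cycle of three direct implications. A calculable flow gives disjoint paths; disjoint paths rule out a small cut; and on a tree, a flow that is not calculable gives a small cut, for which there is an explicit formula.

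The tools we use are borrowed from other subjects. The correspondence between disjoint paths and injections that move each vertex at most one step is the one behind the matroid duality theorem of \citet{ip}; see also \citet{ardila}. Studying a vector on a tree through its signs and zeros goes back to \citet{fiedler}. Our ``regions'' are the strong nodal domains of \citet{dgls}, and our edge count is akin to the one by which \citet{nylen} relates the nullity of a tree-patterned matrix to the support of its null space. \citet[Lemma 3.3]{ferrero} factor the minor of a symmetric matrix associated with a unique system of disjoint paths. That formula offers another route to the tree theorem, but the route also requires Menger's theorem, an adaptation to nonsymmetric matrices, and a proof that the remaining principal minor is nonzero. Our contribution is the direct argument, which does not rely on any of the results just cited.

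We fix notation in Section~\ref{sec:defs} and restate calculability as a homogeneous problem in Section~\ref{sec:hidden}. Sections~\ref{sec:nec} and~\ref{sec:tree} contain the proofs of necessity and sufficiency. Section~\ref{sec:cycles} applies the same count to some networks with cycles, and Section~\ref{sec:conc} concludes.

\section{Definitions}\label{sec:defs}

We use the model of \citet{mm}. The road network is a finite directed graph $G=(V,A)$, without loops or isolated vertices, in which $uv\in A$ whenever $vu\in A$. We regard such a pair of arcs as one \defn{edge}; paths, cycles and trees refer to the resulting undirected graph. A set $B\subseteq V$ of \defn{centroids} (sources and sinks) is given.

Each vertex $v$ has one outgoing arc chosen as its \defn{canonical arc}. The \defn{turning factor} $\alpha_{vu}$ is the share of the traffic leaving $v$ that takes arc $vu$ (its turning ratio), divided by the share that takes the canonical arc. We assume throughout that all turning ratios are positive, as is implicit in \citet{mm}, who divide by them. A \defn{flow} consists of real arc values $f_{vu}$ and real \defn{balancing flows} $S_v$, with $S_v=0$ for $v\notin B$, such that
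\begin{align}
\sum_{u:\,uv\in A}(f_{uv}-f_{vu})+S_v&=0 &&\text{for all } v\in V,\label{eqn:cons}\\
f_{vu}&=\alpha_{vu}x_v &&\text{for all } vu\in A,\label{eqn:turn}
\end{align}
where $x_v$ is the value on the canonical arc of $v$.

Sensors occupy a set $M$ of \defn{monitored vertices}. Their \defn{readings} are the values of $f$ on all arcs with an end in $M$ and the values of $S$ on $M$. Let $A(M)$ be the set of vertices outside $M$ that have a neighbor in $M$. The \defn{combined cutset} $C_M$ consists of the arcs with both ends in $M\cup A(M)$, and the connected components $G'_i$ of $(V-M,\,A-C_M)$ are the \defn{unmonitored components}. We write $V_i$ for the vertex set of $G'_i$, and put $B_i=B\cap V_i$ and $A_i(M)=A(M)\cap V_i$.

\begin{definition}
The flow on $G'_i$ is \defn{calculable} if any two flows with the same readings have the same values on the arcs of $G'_i$ and the same balancing flows on $V_i$.
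\end{definition}

Every vertex of $M\cup A(M)$ is the tail of an observed arc, so by \eqref{eqn:turn} the readings determine $x$ on $M\cup A(M)$, and hence $f$ on $C_M$. The flow is therefore calculable on all of $G$ exactly when it is calculable on every $G'_i$.

\begin{definition}
A \defn{$B$-path} is a path from a vertex of $B-M$ to a vertex of $A(M)$; it may consist of a single vertex. A \defn{cut} of $G'_i$ is a subset of $V_i$ that meets every $B$-path in $G'_i$. We let $C_i$ denote a cut of minimum size.
\end{definition}

A cut may contain ends of $B$-paths. In particular $B_i$ is a cut, so $|C_i|\le|B_i|$. If $G'_i$ contains $|B_i|$ vertex-disjoint $B$-paths, then every cut needs a vertex from each, and so $|C_i|=|B_i|$.

\section{SLP and hidden vectors}\label{sec:hidden}

The difference of two flows with the same readings is a flow whose readings are all zero. We describe such flows by their values on the canonical arcs. From now on, $u\sim v$ means that $u$ and $v$ are adjacent in $G'_i$.

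\begin{definition}
A vector $x\in\R^{V_i}$ is \defn{hidden} if it vanishes on $A_i(M)$ and
\begin{equation}\label{eqn:hidden}
\sum_{u\sim v}(\alpha_{uv}x_u-\alpha_{vu}x_v)=0\qquad\text{for all } v\in V_i-B_i.
\end{equation}
\end{definition}

\begin{lemma}\label{lem:hidden}
The flow on $G'_i$ is calculable if and only if the only hidden vector is zero.
\end{lemma}

\begin{proof}
A flow with zero readings has $x=0$ on $M\cup A(M)$ and $f=0$ on $C_M$. All other arcs at vertices of $V_i$ belong to $G'_i$, so \eqref{eqn:cons} and \eqref{eqn:turn} show that the restriction of $x$ to $V_i$ is hidden. If this restriction is zero, then $f$ vanishes on every arc at a vertex of $V_i$, and $S$ vanishes on $V_i$ by \eqref{eqn:cons}.

Conversely, extend a nonzero hidden vector by zero to $V$, and define $f$ by \eqref{eqn:turn} and $S$ by \eqref{eqn:cons}. Every arc on which $f\neq0$ has its tail in $V_i-A_i(M)$, and so belongs to $G'_i$. Hence $S$ vanishes outside $B_i$. This flow has the same readings as the zero flow, but differs from it on $G'_i$.
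\end{proof}

\citet{mm} also state their results in terms of the rank of a matrix $\mathbf F^i$. This is the coefficient matrix of the equations \eqref{eqn:cons} for $v\in V_i$, in the unknowns $x_u$ for $u\in V_i-A_i(M)$ and $S_b$ for $b\in B_i$. The equation at a centroid $b$ merely expresses $S_b$ in terms of $x$, so the null vectors of $\mathbf F^i$ correspond one-to-one to the hidden vectors. Thus ``calculable'' can be read as ``$\mathbf F^i$ has full column rank'' in everything below.

\section{The necessary condition}\label{sec:nec}

We begin with the direction that holds for components of any shape.

\begin{theorem}[{\citealp[Theorem 5.2]{mm}}]\label{thm:nec}
If the flow on $G'_i$ is calculable, then $G'_i$ contains $|B_i|$ vertex-disjoint $B$-paths, and hence $|C_i|=|B_i|$. In particular, if the flow is calculable on all of $G$, then there are $|B-M|$ vertex-disjoint $B$-paths.
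\end{theorem}

\begin{proof}
With $x=0$ on $A_i(M)$, the matrix of system \eqref{eqn:hidden} has rows indexed by $V_i-B_i$ and columns indexed by $V_i-A_i(M)$. Its $(v,u)$ entry is zero unless $v=u$ or $v\sim u$. By Lemma~\ref{lem:hidden} its columns are independent, so some square submatrix using all of them has nonzero determinant. A nonzero term of this determinant assigns a different row to each column, and so gives an injection
\[
\pi:V_i-A_i(M)\to V_i-B_i\qquad\text{with $\pi(u)=u$ or $\pi(u)\sim u$ for every $u$.}
\]
(If there are no columns, $\pi$ is the empty map.) Draw an arrow from each $u$ to $\pi(u)$. At most one arrow enters and at most one leaves any vertex, so the arrows divide $V_i$ into disjoint paths and cycles, possibly of one vertex. No arrow enters a centroid, so each centroid begins one of these paths. No arrow leaves the last vertex of that path, so it lies in $A_i(M)$.
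\end{proof}

To illustrate, take the network of \citet[Figure 1]{mm}, which has edges $ab$, $bc$, $cd$, $da$, $de$ and $df$, all turning factors equal to $1$, and $M=\{a\}$. Then $A(M)=\{b,d\}$. If we place the centroids at $c$ and $e$, the matrix in the proof is
\[
\begin{array}{c|rrr}
 & c&e&f\\\hline
b&1&0&0\\
d&1&1&1\\
f&0&0&-1
\end{array}
\]
Its diagonal gives the arrows $c\to b$, $e\to d$ and $f\to f$. The first two are the required $B$-paths.

\section{Sufficiency for trees}\label{sec:tree}

We now prove the converse when the component is a tree.

\begin{theorem}[{\citealp[Theorem 6.1]{mm}}]\label{thm:tree}
Suppose that $G'_i$ is a tree and $A_i(M)\neq\varnothing$. Then the following are equivalent:
\begin{enumerate}
\item[(a)] the flow on $G'_i$ is calculable;
\item[(b)] $G'_i$ contains $|B_i|$ vertex-disjoint $B$-paths;
\item[(c)] $|C_i|=|B_i|$.
\end{enumerate}
\end{theorem}

The hypothesis $A_i(M)\neq\varnothing$ is tacit in the original, whose proof takes each component to be attached to a monitored vertex. Nothing is lost by stating it. If $A_i(M)$ is empty and $B_i$ is not, then (b) and (c) fail, and so does (a) by Theorem~\ref{thm:nec}. If both are empty, the equivalence is false, because \eqref{eqn:hidden} is then a square system whose equations sum to zero.

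Given a hidden vector $x$, a \defn{region} is a connected component of the subgraph of $G'_i$ induced by $\{v:x_v>0\}$, or of the subgraph induced by $\{v:x_v<0\}$. We need one fact about regions, which holds whether or not $G'_i$ is a tree.

\begin{lemma}\label{lem:region}
If $A_i(M)\neq\varnothing$, then every region of a hidden vector contains a centroid.
\end{lemma}

\begin{proof}
Suppose that a region $R$ contains no centroid. Replacing $x$ by $-x$ if necessary, assume $x>0$ on $R$. Add the equations \eqref{eqn:hidden} for $v\in R$. The edges inside $R$ cancel, leaving
\[
\sum_{v\in R,\ u\notin R,\ u\sim v}(\alpha_{uv}x_u-\alpha_{vu}x_v)=0.
\]
This sum has at least one term, since $G'_i$ is connected and $R$ misses $A_i(M)$. But every term is negative, since $x_u\le0<x_v$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tree}]
We have already seen that (a) implies (b) and that (b) implies (c). Suppose that (a) fails, and let $x$ be a nonzero hidden vector. Let $U=\{v:x_v\neq0\}$, and let $Z$ be the set of non-centroids in $V_i-U$ that have a neighbor in $U$. Then
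\[
C=Z\cup(B_i-U)
\]
is a cut. Indeed, every $B$-path in $G'_i$ ends outside $U$. Its first vertex outside $U$ either is a centroid, or is a non-centroid that follows a vertex of $U$. In both cases that vertex is in $C$.

Let $k$ be the number of regions. They are connected and partition $U$, so together they contain at least $|U|-k$ edges. At a vertex $z\in Z$, equation \eqref{eqn:hidden} reads $\sum_{u\sim z}\alpha_{uz}x_u=0$. Some term is nonzero, so $z$ has both a positive and a negative neighbor. This gives $2|Z|$ more edges on the nonempty vertex set $U\cup Z$. A forest has fewer edges than vertices, so
\begin{equation}\label{eqn:count}
|U|-k+2|Z|<|U|+|Z|.
\end{equation}
That is, $|Z|<k$. Lemma~\ref{lem:region} gives $k\le|B_i\cap U|$, and therefore
\[
|C|=|Z|+|B_i-U|<|B_i\cap U|+|B_i-U|=|B_i|.
\]
Hence (c) fails.
\end{proof}

As an example, return to the network of Section~\ref{sec:nec} and place the centroids at $e$ and $f$. This is the counterexample of \citet{mm} to the earlier test. The vector with $x_e=1$, $x_f=-1$ and all other entries zero is hidden. Its regions are $\{e\}$ and $\{f\}$, and the proof returns the cut $C=Z=\{d\}$.

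The statement for a whole network follows, and it includes Corollary 6.3 of \citet{mm}.

\begin{corollary}\label{cor:global}
Suppose that $G$ is connected, $M\neq\varnothing$, and every unmonitored component is a tree, as happens when $G$ is a tree. Then the flow is calculable on all of $G$ if and only if $G$ contains $|B-M|$ vertex-disjoint $B$-paths.
\end{corollary}

\begin{proof}
A path that starts in $V_i$ cannot leave $G'_i$ before it has visited $A(M)$. Taking a path to $M$ shows that $A_i(M)\neq\varnothing$. Given $|B-M|$ disjoint $B$-paths, stop each at its first vertex in $A(M)$; this leaves $|B_i|$ disjoint $B$-paths in each $G'_i$. Now apply Theorems~\ref{thm:nec} and~\ref{thm:tree}.
\end{proof}

\section{Applications to networks with cycles}\label{sec:cycles}

The proof of Theorem~\ref{thm:tree} uses the absence of cycles only in \eqref{eqn:count}, and only for the edges that are counted there. A planner can therefore leave some triangular blocks unmonitored and still use the same test.

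\begin{corollary}\label{cor:triangle}
Statements (a), (b) and (c) of Theorem~\ref{thm:tree} are equivalent whenever $A_i(M)\neq\varnothing$ and every cycle of $G'_i$ is a triangle.
\end{corollary}

\begin{proof}
In the notation of the proof of Theorem~\ref{thm:tree}, choose a spanning tree of each region. For each $z\in Z$, choose one edge to a positive neighbor and one to a negative neighbor. A cycle among these $|U|-k+2|Z|$ edges would be a triangle through some $z\in Z$. Its third edge would join a positive vertex to a negative one, but no such edge was chosen. The chosen edges thus form a forest, so \eqref{eqn:count} holds, and the rest of the proof is unchanged.
\end{proof}

Cycles of length four cannot be allowed in general. Join each of two vertices $a_1$ and $a_2$ to a monitored vertex $m$ and to two centroids $b_1$ and $b_2$, and let all turning factors equal $1$. The unmonitored component is a four-cycle containing the disjoint $B$-paths $b_1a_1$ and $b_2a_2$. Nevertheless, the vector with $x_{b_1}=1$, $x_{b_2}=-1$ and $x_{a_1}=x_{a_2}=0$ is hidden, so the flow is not calculable.

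\section{Conclusions}\label{sec:conc}

We have reproved the necessary condition of \citet{mm} and its sufficiency for trees, in both the path and the cut formulations. Necessity comes from a single term of a determinant. Sufficiency comes from two observations about a flow that the sensors cannot see: each of its regions contains a centroid, and each non-centroid at which it vanishes touches either no region or at least two. On a tree, these force a cut with fewer vertices than there are centroids.

\end{document}
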